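\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{\bf Spatial GARCH Models with Gaussian Errors Conditioned on Solvability: Stability in the Plane and a Phase Transition in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In spatial GARCH models with mutual spill-overs, the volatility equation need not have a positive solution. The existence theory therefore works with bounded errors and small coefficients. We study the model with Gaussian errors, conditioned on the event that a positive solution exists. Its density is the usual Gaussian likelihood, normalized to integrate to one. The ARCH and GARCH terms are assumed to share one symmetric weight matrix of finite range and norm at most one. In the plane, we prove that the volatility stays bounded in probability as the domain grows, for every ARCH coefficient $\rho>0$ and every GARCH coefficient $\lambda\in[0,1)$. Spill-overs decay exponentially with high probability, and observations at non-isolated locations have finite moments of order $p>0$ exactly for $p<2$. On growing tori with translation-invariant weights, the process converges to a strictly stationary and ergodic field. In dimension three or higher, with Rook weights on the torus and $\lambda$ close to one, there is a phase transition. The volatility stays bounded in probability if $\rho/(1-\lambda)$ is below one by a fixed margin. It is of the order of the number of locations if this ratio is above one by a fixed margin.
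\end{abstract}

\section{Introduction}

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) admit Gaussian errors, and their stationarity region is known exactly (Nelson 1990; Bougerol and Picard 1992). Neither is true of their spatial counterparts. In the spatial ARCH model of Otto et al.\ (2016) and the spatial GARCH model of Otto and Schmid (2021), neighbours influence each other instantaneously. Two large adjacent errors then suffice to destroy the positive solution of the volatility equation. The available results require directional weights, or a contraction condition that bounds the errors (see also Doukhan and Truquet 2007, and the review by Otto et al.\ 2023). Logarithmic models avoid the problem but give up the additive dynamics (Sato and Matsuda 2017).

Nevertheless, the likelihood of Otto et al.\ (2016) can be written down for Gaussian errors and arbitrary coefficients. After normalization, it is the law of the process conditioned on solvability. In this paper, we ask whether this law describes a proper random field when the domain is large. Conditioning pushes the system towards the boundary of the solvable region, where the volatility is infinite, so a positive answer is not obvious.

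We show that the answer depends on the dimension. Let the ARCH coefficient $\rho$ and the GARCH coefficient $\lambda<1$ multiply the same symmetric weight matrix of finite range and norm at most one. In the plane, no stationarity condition is needed: the volatility is tight and spill-overs are exponentially localized, however large $\rho$ may be (Theorem \ref{th:plane}). For translation-invariant weights, the processes on tori have a stationary and ergodic limit (Theorem \ref{th:limit}). In dimension $d\ge3$, with Rook weights on the torus, the classical boundary $\rho+\lambda=1$ reappears as $\lambda\to1$. Beyond it, the volatility at each location is of the order of the sample size (Theorem \ref{th:space}).

To our knowledge, the conditioned model has not been studied before. The closest results concern hyperbolic sigma models, which are related to random Schr\"odinger operators constrained to be positive (Sabot et al.\ 2017). For these models, Disertori et al.\ (2010) and Bauerschmidt et al.\ (2024) established ordered phases in higher dimensions. Polynomial decay in the plane was shown by Sabot (2021), Kozma and Peled (2021), Bauerschmidt et al.\ (2021) and Crawford (2019). Ding et al.\ (2026) prove exponential decay at all temperatures for the planar Heisenberg model. These works treat specific measures with a non-abelian symmetry and do not cover the present law. The ideas that we borrow are credited where they are used.

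The next section defines the model, states the results and gives examples. Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Spatial GARCH Models with Gaussian Errors}

Let $D\subset\Z^d$ be a set of $n$ locations and let $|\cdot|$ denote the maximum norm. We consider the process of Otto and Schmid (2021, Example 2),
\begin{equation}\label{eq:model}
Y_x=\sqrt{h_x}\,\varepsilon_x,\qquad h_x=\alpha+\rho\sum_y w_{xy}Y_y^2+\lambda\sum_y w_{xy}h_y ,
\end{equation}
with $\alpha>0$, $\rho>0$ and $0\le\lambda<1$. The case $\lambda=0$ is the spatial ARCH process. We say that $W=(w_{xy})$ is a \emph{weight matrix of range $r$} if it is symmetric and non-negative, has zero diagonal and spectral norm at most one, and $w_{xy}=0$ for $|x-y|>r$.

\subsection{Conditioning on Solvability}

Put
\[
\xi_x=\varepsilon_x^2,\quad a_x=\lambda+\rho\xi_x,\quad M=\big(\sqrt{a_xa_y}\,w_{xy}\big),\quad H=I-M,\quad G=H^{-1}.
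\]
The volatility equation reads $H(\sqrt a\,h)=\alpha\sqrt a$. By the Perron--Frobenius theorem, it has a positive solution exactly on the event
\[
K=\{\xi: H\text{ is positive definite}\}.
\]
The solution is then $h_x=\alpha\sum_y\sqrt{a_y/a_x}\,G_{xy}$. Thus, $G_{xy}$ measures the total spill-over from $y$ to $x$.

Let $P_0$ be the law of independent standard normal errors. We study
\[
P=P_0(\,\cdot\mid K),
\]
and $E$ denotes expectation under $P$. On $K$, the map $\varepsilon\mapsto Y$ is a bijection onto $\mathbb{R}^n$. Hence, with the standard normal density $f_\varepsilon$, the observations have the density
\begin{equation}\label{eq:lik}
\frac{1}{P_0(K)}\prod_x f_\varepsilon\big(Y_x/\sqrt{h_x}\big)\,\left|\det\left(\frac{\partial (Y_x/\sqrt{h_x})}{\partial Y_y}\right)\right| .
\end{equation}
Apart from the first factor, this is the likelihood in Otto et al.\ (2016, equation (7)). For Rook weights, $P_0(K)$ is exponentially small in $n$, because $K$ requires $a_xa_yw_{xy}^2<1$ for all pairs of neighbours.

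\subsection{Properties of Planar Processes}

Our main result holds for all parameter values and for domains of arbitrary shape.

\begin{theorem}\label{th:plane}
Let $d=2$, $\alpha,\rho>0$, $0\le\lambda<1$ and $r\ge1$. The following holds for every finite $D\subset\Z^2$ and every weight matrix of range $r$, with constants that do not depend on $D$, $W$, $x$ or $y$.
\begin{itemize}
\item[a)] There is a $c>0$ such that, for every $p>0$ and $x\neq y$,
\[ P\big(G_{xy}>e^{-c|x-y|}\big)\le C_p\,|x-y|^{-p}. \]
\item[b)] For every $0<s<1$, $E\,h_x^s\le C_s$ and $E|Y_x|^{2s}\le C_s$.
\item[c)] If $w_{xy}>0$ for some $y$, then $E\,Y_x^2=\infty$.
\end{itemize}
\end{theorem}

The proof plays two features of the plane against each other. First, a square of side $\ell$ rarely has a spectral gap much smaller than $\ell^{-2}$. Second, multiplying the squared observations by a smooth bump changes the density by a bounded factor, at every scale. This makes the spill-over profile so irregular that the square conducts much less than its gap would allow.

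To obtain a stationary field, we use the torus $(\Z/N\Z)^d$. Weights on it are called \emph{translation invariant} if $w_{xy}=w(x-y)$ for a fixed symmetric probability distribution $w$ on $\Z^d\setminus\{0\}$ with finite support.

\begin{theorem}\label{th:limit}
Let $d=2$, $\alpha,\rho>0$ and $0\le\lambda<1$, and take translation-invariant weights on the torus. As $N\to\infty$, the finite-dimensional distributions of $(\varepsilon,h,Y)$ under $P$ converge to those of a strictly stationary and ergodic field on $\Z^2$. This field has finite volatility and satisfies \eqref{eq:model}. Given all other errors, $\varepsilon_x$ is standard normal, truncated to the interval of values for which \eqref{eq:model} has a finite positive solution on $\Z^2$.
\end{theorem}

\subsection{Properties in Higher Dimensions}

Theorem \ref{th:plane} does not extend to $d\ge3$. Rook weights assign $1/(2d)$ to each nearest neighbour.

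\begin{theorem}\label{th:space}
Let $d\ge3$, $\alpha>0$ and $0<\sigma<1$, and take Rook weights on the torus with $n=N^d$ locations. There is a $\lambda_0=\lambda_0(d,\sigma)<1$ such that the following holds for every $\lambda\in(\lambda_0,1)$.
\begin{itemize}
\item[a)] If $0<\rho\le(1-\sigma)(1-\lambda)$, then $\sup_N E\,h_x^s<\infty$ for every $0<s<1$, and the conclusion of Theorem \ref{th:limit} holds on $\Z^d$.
\item[b)] If $\rho\ge(1+\sigma)(1-\lambda)$, then $h_x/n$ and $n/h_x$ are both bounded in probability as $N\to\infty$.
\end{itemize}
\end{theorem}

For instance, $\rho=2(1-\lambda)$ with $\lambda$ close to one gives a stationary field in the plane, but a volatility of order $n$ in three dimensions.

\subsection{Examples of Weight Matrices}

\begin{example}[Row-standardized contiguity]
Let $W=R^{-1}A$, where $A$ is a symmetric binary contiguity matrix of range $r$ without isolated locations and $R$ is the diagonal matrix of its row sums. Then $R^{1/2}h$ solves the volatility equation with the weight matrix $R^{-1/2}AR^{-1/2}$ and intercepts between $\alpha$ and $\alpha(2r+1)^{d/2}$. Hence, parts b) and c) of Theorem \ref{th:plane} hold for row-standardized Rook and Queen matrices on any such planar domain.
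\end{example}

\begin{example}[Tori]\label{ex:fold}
List each coordinate of the torus in the order $0,N-1,1,N-2,\dots$. This folds the torus onto a cube in $\Z^d$ and at most doubles all distances. Near the centre of the cube, they are exactly doubled. Thus, translation-invariant weights become a weight matrix whose range does not depend on $N$.
\end{example}

\section{Discussion and Conclusions}\label{sec:discussion}

Conditioning on solvability gives a spatial GARCH model with mutual spill-overs and no fixed bound on the errors. In the plane, it is stable on the whole parameter range $\rho>0$, $0\le\lambda<1$. The price is that the errors become dependent and the observations have infinite variance. For inference, this has two consequences. The factor $P_0(K)$ in \eqref{eq:lik} depends on $(\rho,\lambda)$ and belongs to the likelihood. Moreover, arguments that rely on second moments of $Y$ are not available.

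Several questions are not settled here. The constants in Theorem \ref{th:plane} are not explicit and may be very large. Theorem \ref{th:space} locates the transition only asymptotically as $\lambda\to1$. We have not treated different weight matrices for the two terms, weights that cannot be symmetrized, or the asymptotic theory of estimators.

\section{Appendix}
\section*{Proofs}

Unless stated otherwise, the positive constants $C,c$ depend only on $d,r,\rho,\lambda$. Functions on $D$ also act as diagonal matrices, $\|f\|_U$ is the Euclidean norm on $U$, and $H_U$ is a principal submatrix. Since $P$ factorizes over the components of the graph $\{w_{xy}>0\}$, we assume that this graph is connected and $n\ge2$.

\subsection*{Preliminary estimates}

Put $\kappa=1-\lambda$, $\beta_x=\rho\xi_x/a_x=1-\lambda/a_x$, $\Gamma=\beta^{1/2}G\beta^{1/2}$ and $H[f]=\langle f,Hf\rangle$. On $K$, we have $\|M\|<1$ and $G_{xy}>0$. Define
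\[
\En_g(\varphi,\varphi')=\tfrac12\sum_{x,y}M_{xy}g_xg_y(\varphi_x-\varphi_y)(\varphi'_x-\varphi'_y),\qquad \En_g(\varphi)=\En_g(\varphi,\varphi).
\]
Expanding the square gives
\begin{equation}\label{eq:gs}
H[g\varphi]=\En_g(\varphi)+\sum_x\varphi_x^2\,g_x(Hg)_x .
\end{equation}
On $K$, with an absolute constant $C$,
\begin{equation}\label{eq:coer}
\|f\|^2\le C\kappa^{-2}\big(\|\beta^{1/2}f\|^2+H[f]\big).
\end{equation}
Indeed, let $f_0$ be the part of $f$ on $\{\beta<\kappa/2\}$, where $a\le1-\kappa/2$, and let $f_1=f-f_0$. Then $\frac\kappa2\|f_0\|^2\le H[f_0]\le2H[f]+4\|f_1\|^2$ and $\frac\kappa2\|f_1\|^2\le\|\beta^{1/2}f\|^2$.

For $S\subset D$, let $\chi_x=\exp(-c_0\operatorname{dist}(x,S))$. By \eqref{eq:gs}, $H[\chi f]\le Cc_0^2\|\chi f\|^2+\|\chi f\|\sqrt{2H[f]}$. For a small fixed $c_0$, \eqref{eq:coer} therefore yields
\begin{equation}\label{eq:wcoer}
\|\chi f\|^2\le C\big(\|\chi\beta^{1/2}f\|^2+H[f]\big),\qquad \sum_x\chi_x^2\le C|S| .
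\end{equation}

Another configuration $\xi'$ lies in $K$ if and only if $a/a'-M$ is positive definite. Let $t:D\to[0,1)$ and $\xi'=\xi/(1-t)$. Then $a/a'\le1-t\beta$, so $\xi'\in K$ implies $H>t\beta$. The substitution $\varepsilon=\sqrt{1-t}\,\varepsilon'$ shows that
\begin{equation}\label{eq:scale}
P\big(\xi/(1-t)\in K\;\big|\;\xi_x\text{ with }t_x=0\big)\ge\prod_x(1-t_x)^{1/2}\ge1-\sum_xt_x .
\end{equation}

Finally, fix all errors except the one at $y$. Then $K=\{\xi_y<\xi_y^*\}$ for a finite $\xi_y^*$. With $a_y^*=\lambda+\rho\xi_y^*$, the Schur complement formula gives
\begin{equation}\label{eq:one}
G_{yy}=a_y^*/(a_y^*-a_y).
\end{equation}
It also shows that $G_{xy}/(\sqrt{a_y}\,G_{yy})$ does not depend on $\xi_y$ for $x\neq y$. Part b) below is an analogue of the estimate of Wegner (1981).

\begin{lemma}\label{le:basic}
\begin{itemize}
\item[a)] $P(A)\le P_0(A)$ for every event $A$ that is increasing in $\xi$.
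\item[b)] For $U\subset D$ and $t>0$, $P(\|\Gamma_U\|\ge t\mid\xi_{U^c})\le|U|/t$. Moreover, $P(G_{xx}>t)\le C/t$.
\item[c)] Let $y\in U$ and $S_y=\sum_{x\in U}\Gamma_{xy}^2$. Then $E(S_y1\{S_y\le t\Gamma_{yy}\}\mid\xi_x,x\ne y)\le18t$.
\item[d)] For every $q>0$, there is a $\beta_0\in(0,\kappa/2)$, independent of $D$ and $W$, with $P(\beta<\beta_0\text{ on }S)\le q^{|S|}$ for all $S\subset D$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) is the inequality of Harris (1960), since $K$ is decreasing.

For b), let $t>1$. The first claim is \eqref{eq:scale} with the function $1_U/t$, because $H>\beta1_U/t$ means $\|\Gamma_U\|<t$. For the second, use the function $\chi^2/t$ with $S=\{x\}$. If $H>\beta\chi^2/t$, then \eqref{eq:wcoer} gives $f_x^2\le CtH[f]$ for all $f$, that is, $G_{xx}\le Ct$.

In c), the event $\Gamma_{yy}\le2$ contributes at most $2t$. By \eqref{eq:one}, $\Gamma_{yy}\le\xi_y^*/(\xi_y^*-\xi_y)$, so $\Gamma_{yy}>2$ implies $\xi_y>\xi_y^*/2$. On this range, $S_y/\Gamma_{yy}^2=1+\text{const}\cdot a_y^2/\xi_y$ stays in an interval $[s,8s]$. By b), the remaining contribution is at most $8s\,E(\Gamma_{yy}^21\{\Gamma_{yy}\le t/s\}\mid\xi_x,x\ne y)\le16t$.

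Part d) is trivial for $\lambda=0$. Let $\lambda>0$, let $\xi\in K$ vanish on $S$, and put $\xi'=(1-\chi^2/2)\xi$. By \eqref{eq:wcoer}, $a/a'-M\ge H+\beta\chi^2/2\ge c\chi^2$. Hence, $\xi'$ remains in $K$ if its values on $S$ are replaced by arbitrary numbers in a fixed interval $[0,c_1]$. Let $K_S$ be the event that $\xi1_{S^c}\in K$. The substitution behind \eqref{eq:scale} gives $P_0(K)\ge c^{|S|}P_0(K_S)$. On the other hand, $P_0(K,\ \xi\le t\text{ on }S)\le t^{|S|/2}P_0(K_S)$. Taking $t$ small proves d).
\end{proof}

\subsection*{A finite-size criterion}

Let $d\ge2$ and $\ell\ge r$. For $i\in\Z^d$, put $B_j(i)=\{x\in D:|x-\ell i|\le j\ell\}$. We call $i$ \emph{$\gamma$-insulating} if
\[
\|\Psi\|_{B_1(i)}\le e^{-\gamma}\|\Psi\|_{B_{10}(i)}\quad\text{for all }\Psi\ge0\text{ with }H\Psi=0\text{ on }B_9(i).
\]
This depends only on the errors in $B_{10}(i)$. Events $A_i$, each determined by the errors in $B_{10}(i)$, are called \emph{$\eta$-sparse} if $P(\bigcap_{i\in I}A_i)\le\eta^{|I|}$ whenever the points of $I$ are more than $20$ apart.

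\begin{lemma}\label{le:msa}
There are $\eta_0,C_0>0$, depending only on $d$ and $r$, with the following property. Suppose that $e^{\gamma/2}\ge C_0\kappa^{-2}\ell^{d-2}$, that the events $A_i$ are $\eta_0$-sparse, and that for all $i$
\[
P\big(A_i^c,\ i\text{ is not }\gamma\text{-insulating}\;\big|\;\xi_{B_{10}(i)^c}\big)\le\eta_0 .
\]
Then assertions a) and b) of Theorem \ref{th:plane} hold, with constants that depend on $D$ and $W$ only through $d$, $r$ and $\ell$.
\end{lemma}

\begin{proof}
We use a multi-scale induction in the manner of Fr\"ohlich and Spencer (1983) and von Dreifus and Klein (1989). Until the last paragraph, constants depend only on $d$ and $r$. Let
\[
L_0=9,\quad L_{k+1}=2^{k+4}L_k,\quad \gamma_0=\gamma-\tfrac d2\log19,\quad \gamma_{k+1}=(2^{k+4}-8)\gamma_k .
\]
Then $\gamma_k\ge\gamma_0L_k/36$, and $\gamma_0$ is large if $C_0$ is large. Write $m_j=\|\Psi\|_{B_1(j)}$. Call $i$ \emph{$k$-good} if $m_i\le e^{-\gamma_k}\max_{|j-i|\le L_k}m_j$ for all $\Psi\ge0$ with $H\Psi=0$ on $B_{L_k}(i)$, and \emph{$k$-bad} otherwise. Every $\gamma$-insulating index is $0$-good.

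Call $U=B_{3L_k+2}(j)$ \emph{resonant} if $\|H_U^{-1}\|\ge\ell^2e^{\gamma_k}$. By \eqref{eq:coer}, $\|H_U^{-1}\|\le C\kappa^{-2}(1+\|\Gamma_U\|)$. By Lemma \ref{le:basic}b), the probability of a resonance given $\xi_{U^c}$ is thus at most $C\kappa^{-2}\ell^{d-2}L_k^de^{-\gamma_k}\le e^{-\gamma_k/4}$.

We claim that $i$ is $(k+1)$-good under two conditions: any two $k$-bad indices within distance $L_{k+1}-L_k$ of $i$ are at most $3L_k$ apart, and no $B_{3L_k+2}(j)$ with $|j-i|\le L_{k+1}-5L_k$ is resonant. Let $\Psi\ge0$ with $H\Psi=0$ on $B_{L_{k+1}}(i)$, and put $F(R)=\max_{|j-i|\le R}m_j$. For $R\le L_{k+1}-L_k$, we have
\begin{equation}\label{eq:grow}
F(R+L_k)\ge e^{\gamma_k}F(R)
\end{equation}
whenever $F(R)=0$ or $F(R)$ is attained at a $k$-good index. If there is a $k$-bad index $j_0$ in this range, put $R_0=|j_0-i|$. Then \eqref{eq:grow} holds for $R<R_0-3L_k$. For $R\ge R_0+5L_k$, take a $1/\ell$-Lipschitz function $\chi$ that equals one on $B_{3L_k+1}(j_0)$ and vanishes off $B_{3L_k+2}(j_0)$. By \eqref{eq:gs},
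\[
\|\chi\Psi\|^2\le\ell^2e^{\gamma_k}\En_\Psi(\chi)\le CL_k^de^{\gamma_k}\max_{3L_k<|j-j_0|\le3L_k+2}m_j^2\le CL_k^de^{-\gamma_k}F(R)^2 ,
\]
since the indices in the maximum are $k$-good. The last factor in front of $F(R)^2$ is less than one, so \eqref{eq:grow} holds again. It therefore fails for at most eight multiples $R$ of $L_k$, which proves the claim.

Iterating the claim covers the event that $i$ is $k$-bad by intersections of events in disjoint cubes. Each of these is an event $A_j$, a non-insulation event outside $A_j$, or a resonance. The events of the first type satisfy a product bound by sparseness. The other two types jointly satisfy one by successive conditioning. Taking the geometric mean of both bounds gives $P(i\text{ is }k\text{-bad})\le p_k$, where
\[
p_0=2\sqrt{\eta_0},\qquad p_{k+1}=(3L_{k+1})^{2d}\big(p_k^2+e^{-\gamma_k/8}\big).
\]
Since $\sum_k2^{-k}\log L_k<\infty$ and $\gamma_k\ge8^k\gamma_0$, we get $p_k\le\exp(-2^k)$ for small $\eta_0$ and large $C_0$.

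Now let $R=|x-y|/\ell$ be large and choose $k$ with $L_{k+1}\le R<L_{k+2}$, so that $\log R\le Ck^2$. All indices within distance $R$ of $x/\ell$ are $k$-good, except with a probability smaller than any power of $1/R$. In that case, \eqref{eq:grow} for $\Psi=G_{\cdot y}$ and radii up to $R/2$ gives $G_{xy}\le e^{-cR}\sum_{|z-x|\le|x-y|}G_{zy}$. By Lemma \ref{le:basic}b), $G_{zy}\le\sqrt{G_{zz}G_{yy}}$ has bounded moments of every order $s<1$. This proves a), and H\"older's inequality yields $E\,G_{xy}^s\le C_{p,s}(1+|x-y|)^{-p}$. By Lemma \ref{le:basic}a), $a_x$ has bounded moments of all orders. Hence, $\psi_x=a_xh_x=\alpha\sum_y\sqrt{a_xa_y}\,G_{xy}$ has bounded moments of order $s<1$. As $h=\alpha+W\psi$ and $\rho Y_x^2\le\psi_x$, assertion b) follows.
\end{proof}

\subsection*{Insulation in the plane}

Let $d=2$. Take $\beta_0$ from Lemma \ref{le:basic}d) with $\sqrt q=\frac14(2r+1)^{-2}$, and call $x$ \emph{quiet} if $\beta_x<\beta_0$. Let $B=B_{10}(i)$ and $k_0=\lceil\sqrt\ell\rceil$. For $z\in B$, let $R_z$ be the largest $k\le k_0$ such that some self-avoiding path of $k$ sites in $B$, starting at $z$, has at least $k/2$ quiet sites. Put $R_z=0$ if there is none. We call $B$ \emph{$\theta$-regular} if $R_z<k_0$ on $B$ and
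\begin{equation}\label{eq:reg}
\sum_{z\in Q\cap B}(1+\xi_z^2+R_z^4)\le C_1s^2\quad\text{for every square $Q$ of side }s\ge\theta\ell .
\end{equation}

\begin{lemma}\label{le:reg}
There is a $C_1$ such that, for all $\theta,\eta>0$ and all large $\ell$, the events that $B_{10}(i)$ is not $\theta$-regular are $\eta$-sparse.
\end{lemma}

\begin{proof}
Cover each box by a grid of $J=J(\theta)$ squares of side $\theta\ell$. If $C_1$ is a large multiple of $C_2$, an irregular box has one of $2J+1$ defects of three kinds: some $R_z$ equals $k_0$, or $\sum\xi_z^2$ exceeds $C_2(\theta\ell)^2$ on a grid square, or $\sum R_z^4$ does. In any family of irregular boxes, one kind occurs in at least a third of them. It thus suffices to bound the probability of prescribed defects of one kind in $m$ disjoint boxes by $o(1)^m$ as $\ell\to\infty$.

Let the sites $z_j$ pairwise lie in different boxes or be more than $2rk_0$ apart. Counting paths and their quiet subsets gives
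\[
P(R_{z_j}=k_j\text{ for all }j)\le\prod_j2^{-k_j}.
\]
This settles the first kind. The second follows from Lemma \ref{le:basic}a) and Chebyshev's inequality. For the third, let $Z_1,\dots,Z_m$ be the sums of $R_z^4$, divided by $(\theta\ell)^2$, and expand $E\prod_jZ_j^p$ for a fixed integer $p$. In each square, a $p$-tuple of separated sites contributes a factor of at most $C^p$. There are $o(\ell^{2p})$ other tuples, and for these we use $\prod_jR_{z_j}^4\le\sum_jR_{z_j}^{4p}$. Hence, $E\prod_jZ_j^p\le(C^p+o(1))^m$, where $C$ does not depend on $p$ or $\theta$. For $C_2\ge2C$, Markov's inequality gives the bound $(2^{-p}+o(1))^m$, and $p$ is arbitrary.
\end{proof}

Let $B$ be regular and $\ell$ large. If $U\subset B_8(i)$ and $H\Psi=0$ within distance $\ell/2$ of $U$, then
\begin{equation}\label{eq:quiet}
\|\Psi\|_U^2\le C\sum_{\operatorname{dist}(x,U)\le\ell}\beta_x\Psi_x^2 .
\end{equation}
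Indeed, the quiet clusters that meet $U$ have diameter at most $2rk_0$. On their union $Z$, we have $\|M_Z\|\le1-\kappa/2$. The equation $H\Psi=0$ thus gives $\|\Psi\|_Z\le(2/\kappa)\|\Psi\|_{\partial Z}$, and the outer boundary $\partial Z$ contains no quiet site.

For a probability measure $\mu$ on $Q_0=[-\frac12,\frac12]^2$, define
\[
\Delta(\mu)=\inf_{\|\omega\|=1}\ \sup_\phi\Big|\int\omega\cdot\nabla\phi\,d\mu\Big| ,
\]
where $\phi$ is smooth, supported in the interior of $Q_0$, and $\|\nabla^2\phi\|_\infty\le1$. We call $\mu$ \emph{$(\zeta,\delta)$-flat} if $\Delta(\mu)\le\delta$ and at least half of its mass has distance at least $\zeta$ from $\partial Q_0$. Let $\mu^t$ be the probability measure proportional to $e^{2t\|x\|^2}\mu(dx)$.

\begin{lemma}\label{le:flat}
For every $\zeta>0$, there is a $\delta>0$ such that for every $\mu$ the following set has outer Lebesgue measure at most $\zeta$: the set of $t\in[-2,2]$ for which $\mu^t$ is within total variation distance $\delta$ of a $(\zeta,\delta)$-flat measure.
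\end{lemma}

\begin{proof}
Otherwise, along a sequence $\delta\to0$, there are measures with three such values of $t$ at mutual distance at least $\zeta/4$. By compactness, we obtain a measure $\mu$ that charges the open square, distinct $t_1,t_2,t_3$, and unit vectors $\omega_j$ with $\omega_j\cdot\nabla\mu^{t_j}=0$ as distributions on the open square. That is, $\omega_j\cdot\nabla\mu=-4t_j(\omega_j\cdot x)\mu$.

Take a linear relation $\sum c_j\omega_j=0$ with the smallest possible number of non-zero terms, and put $v=\sum c_jt_j\omega_j$. Since the $t_j$ are distinct, $v\ne0$. As $v$ lies in the span of the $\omega_j$, some $\omega_j\cdot v$ is non-zero. Now $(v\cdot x)\mu=0$, so in the open square $\mu^{t_j}$ is carried by a line transversal to $\omega_j$. Being locally invariant under translation along $\omega_j$, it vanishes there. This is a contradiction.
\end{proof}

\begin{lemma}\label{le:main}
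For all $\gamma,\eta>0$, there is a $\theta>0$ such that for all large $\ell$, uniformly in $D$, $W$ and $i$,
\[
P(B\text{ is }\theta\text{-regular},\ i\text{ is not }\gamma\text{-insulating}\mid\xi_{B^c})\le\eta .
\]
\end{lemma}

\begin{proof}
Let $i=0$ and write $B_j=B_j(0)$. All probabilities are conditional on $\xi_{B^c}$. The constants $C$ do not depend on the parameters $L,\zeta,\delta,b$ introduced below, and $o(\cdot)$ refers to $\ell\to\infty$ with these fixed.

\emph{Step 1: reduction to capacities.} For $y\in B_2$, let $g=G_{\cdot y}$. Let $\chi$ minimize $\En_g$ among the functions equal to one on $B_4$ and to zero off $B_7$, and put $\capa_y=\En_g(\chi)$. If $\Psi\ge0$ and $H\Psi=0$ on $B_9$, then
\[
\Psi_y=\langle g,H(\chi\Psi)\rangle=\sum_{x,x'}g_xM_{xx'}(\chi_x-\chi_{x'})\Psi_{x'}=-\En_g(\chi,\Psi/g).
\]
In the last expression, we may replace $\Psi$ by $\chi'\Psi$, where $\chi'$ is $1/\ell$-Lipschitz, equals one on $B_8$ and vanishes off $B_9$. Using \eqref{eq:gs} twice,
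\[
\En_g(\chi'\Psi/g)\le H[\chi'\Psi]=\En_\Psi(\chi')\le C\ell^{-2}\|\Psi\|_B^2 .
\]
For regular $B$, the Cauchy--Schwarz inequality and \eqref{eq:quiet} now give
\[
\|\Psi\|_{B_1}^2\le C\,\|\Psi\|_B^2\;\ell^{-2}\sum_{y\in B_2}\beta_y\capa_y .
\]
By Lemma \ref{le:basic}b), there is an $L=L(\eta)$ such that $\|\Gamma_B\|\le L\ell^2$ except with probability $\eta/2$. This bound implies $S_y:=\sum_{x\in B}\Gamma_{xy}^2\le L\ell^2\Gamma_{yy}$. Let $\Omega_y$ be the event that $B$ is regular and $S_y\le L\ell^2\Gamma_{yy}$. By Markov's inequality, it suffices to make $E(\beta_y\capa_y;\Omega_y)$ arbitrarily small, uniformly in $y$.

\emph{Step 2: the current.} Let $\pi$ be the measure on $\mathbb{R}^2$ with mass $\ell^{-2}\beta_yg_x^2$ at $x/\ell$ for $x\in B_8\setminus B_3$, and let $m$ be its total mass. By \eqref{eq:quiet} and Lemma \ref{le:basic}c),
\begin{equation}\label{eq:mass}
m\le C\ell^{-2}S_y\ \text{ on }\Omega_y,\qquad E(m;\Omega_y)\le CL .
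\end{equation}
Fix a smooth $\phi_0$ that equals one on $[-5,5]^2$ and vanishes off $[-6,6]^2$. The competitor $\phi_0(\cdot/\ell)$ shows that $\beta_y\capa_y\le Cm$. Define the vector field
\[
v(x/\ell)=\frac{\ell}{2g_x}\sum_{x'}M_{xx'}g_{x'}(\chi_{x'}-\chi_x)(x'-x).
\]
Since $Mg\le g$, we have $\int\|v\|^2d\pi\le C\beta_y\capa_y\le Cm$. For smooth $\phi$, Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:taylor}
\beta_y\En_g\big(\chi,\phi(\cdot/\ell)\big)=\int v\cdot\nabla\phi\,d\pi+O\big(m\|\nabla^2\phi\|_\infty/\ell\big).
\end{equation}
By the minimality of $\chi$, the left side vanishes if $\phi$ is supported in $\{4<|x|<7\}$, and it equals $\beta_y\capa_y$ for $\phi=\phi_0$.

\emph{Step 3: a large capacity forces flat squares.} This step quantifies the principle that a measure carrying a divergence-free field is locally invariant along it (cf.\ Alberti and Marchese 2016). Fix $\zeta>0$, take $\delta\le1$ from Lemma \ref{le:flat}, let $b\ge10$ be an integer, and put $\theta=b^{-b}$. Consider nested grids of side $b^{-j}$, $1\le j\le b+1$, with a common shift in $[0,1]^2$. Let $v_j$ be equal, on each square $Q$ of the $j$th grid, to the $\pi$-average $v_Q$ of $v$. These functions form a martingale, so $\sum_j\int\|v_{j+1}-v_j\|^2d\pi\le Cm$.

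For $j\le b$, let $\mathcal Q_j$ consist of the squares of the $j$th grid that have positive mass and meet $\{5\le|x|\le6\}$. Let $\pi_Q$ be the normalized restriction of $\pi$ to $Q$, rescaled to $Q_0$. In \eqref{eq:taylor}, approximate $\nabla\phi_0$ by constants on the $j$th grid. This gives
\[
\beta_y\capa_y\le C\sum_{Q\in\mathcal Q_j}\pi(Q)\|v_Q\|+Cm/b+o(m).
\]
Next, use $b^{-j}\phi(b^j(\cdot-x_Q))$ in \eqref{eq:taylor}, where $x_Q$ is the centre of $Q$ and $\phi$ is a test function from the definition of $\Delta$. Approximating the gradient by constants on the next grid, we obtain
\[
\pi(Q)\|v_Q\|\Delta(\pi_Q)\le C\int_Q\|v_{j+1}-v_j\|\,d\pi+\frac Cb\int_Q\|v\|\,d\pi+o(m).
\]
We apply this bound to the squares with $\Delta(\pi_Q)>\delta$, and the Cauchy--Schwarz inequality to the others. Each of the latter is flat or has half of its mass within relative distance $\zeta$ of its boundary. On average over the shift, squares of the second type have total mass at most $8\zeta m$. Let $m^\flat$ be the total mass of the flat squares in $\mathcal Q_j$, averaged over $j\le b$ and the shift. Then
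\begin{equation}\label{eq:cap}
\beta_y\capa_y\le C\big(\delta^{-1}b^{-1/2}+\sqrt\zeta+o(1)\big)m+C\sqrt{m\,m^\flat}.
\end{equation}

\emph{Step 4: flat squares are rare.} We use the two-sided deformation argument of Pfister (1981). The log-convexity of the determinant below is also exploited in the work on sigma models (e.g.\ Sabot 2021).

Let $\tilde h_x=\sqrt{a_y/a_x}\,g_x$, which solves $\tilde h=1_{\{y\}}+W(a\tilde h)$, and put $X_x=\xi_x\tilde h_x=e^{u_x}$ for $x\in B$. On $B$, we have $a\tilde h=\lambda\tilde h+\rho X$. Solving the linear equation for $\tilde h$ gives $\tilde h=h^0+AX$ on $B$, where $h^0$ and $A$ have non-negative entries that depend only on $\xi_{B^c}$. Conversely, every $X>0$ yields a positive solution $\tilde h$ and hence a point $\xi=X/\tilde h$ of $K$. Thus, $u$ ranges over $\mathbb{R}^B$ and has the density
\[
p(u)\ \propto\ \det\big(\operatorname{diag}\tilde h-A\operatorname{diag}X\big)\prod_{z\in B}e^{u_z/2}\,\tilde h_z^{-3/2}\,e^{-\xi_z/2}.
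\]
By the matrix-forest theorem, the determinant is a polynomial in $X$ with non-negative coefficients. It is therefore log-convex in $u$.

Fix $j$, the shift, and a square $Q$ of the $j$th grid that meets $\{5\le|x|\le6\}$. In lattice units, it has side $s=\ell b^{-j}$. Take a fixed smooth function that equals $\|x\|^2$ on $Q_0$ and vanishes off $4Q_0$, and rescale it from $Q_0$ to $Q$. This defines a bounded, $C/s$-Lipschitz function $\tau$ on $B$. The concentric square $6Q$ lies between $B_4$ and the complement of $B_7$.

Consider the walk that jumps from $x$ to $x'$ with probability $w_{xx'}a_{x'}\tilde h_{x'}/\tilde h_x$ and is killed with the remaining probability, which is positive only at $y$. At each arrival at a site $x'\in B$, it stops with probability $\beta_{x'}$. Started at $z\in B$, it stops at $x$ with probability $A_{zx}X_x/\tilde h_z$. Let $\tau_*$ be the value of $\tau$ at the stopping site, with $\tau_*=0$ if the walk is killed, and let $\mathbf E_z$ denote expectation for the walk. Then
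\begin{equation}\label{eq:tilt}
\tilde h_z(u+t\tau)=\tilde h_z(u)\,\mathbf E_ze^{t\tau_*}.
\end{equation}
In particular, for $|t|\le2$, the deformation $u\mapsto u+t\tau$ changes $\tilde h,\xi,a,\beta,g$ on $B$, and the stopping probabilities, by bounded factors only. Put $V_z=\mathbf E_z(\tau_*-\tau_z)^2$. By \eqref{eq:tilt}, $\partial_t^2\log\tilde h_z\le V_z$ and $\partial_t^2\xi_z\le\xi_zV_z$. Consequently,
\[
\partial_t^2\log p(u+t\tau)\ge-C\sum_{z\in B}(1+\xi_z)V_z\qquad(|t|\le1),
\]
with the right side evaluated at $u$.

Suppose that $B$ is regular at $u$. Let $z\in6Q$ and $R_z<k\le k_0$. If the walk gets farther than $rk$ from $z$, its loop erasure shows that it has survived at least $k/2-1$ arrivals at non-quiet sites of $B$. This has probability at most $(1-\beta_0)^{k/2-1}$. Hence, $V_z\le C(1+R_z)^2/s^2+Ce^{-ck_0}$. From $z\notin6Q$, the walk has to cross $6Q\setminus4Q$ to reach the support of $\tau$, so $V_z\le Ce^{-ck_0}$ in the same way. By \eqref{eq:reg}, $\sum_z(1+\xi_z)V_z\le C$ for large $\ell$. It follows that $p(u)^2\le Cp(u+t\tau)p(u-t\tau)$ for $|t|\le1$, and so
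\begin{equation}\label{eq:mw}
p(u)\le C\int_{-1}^1p(u+t\tau)\,dt .
\end{equation}
Moreover, $V_z=o(1)$ uniformly on $Q$. By \eqref{eq:tilt}, the deformation multiplies $a_z\tilde h_z^2$ by $e^{2t\tau_z}(1+o(1))$ on $Q$. For $|t|\le2$, it thus turns $\pi_Q$ into $\pi_Q^t$, up to $o(1)$ in total variation.

Let $F(u)=\pi(Q)1\{\Omega_y,\ \pi_Q\text{ is flat}\}$. By \eqref{eq:mw}, $EF\le C\,E\int_{-1}^1F(u-t\tau)\,dt$. Fix $u$ and suppose that the integrand is positive at some $t_0$. Lemma \ref{le:flat}, applied to $\pi_Q$ at $u-t_0\tau$, shows that it is positive on a set of measure at most $\zeta$. Since all quantities change by bounded factors, the integrand is at most $C\pi(Q)$, evaluated at $u$. By \eqref{eq:mass}, $u$ also belongs to
\[
\Omega'=\{S_y\le CL\ell^2\Gamma_{yy},\ m\le C\ell^{-2}S_y\}.
\]
Summing over $Q$, averaging, and using Lemma \ref{le:basic}c), we get $E(m^\flat;\Omega_y)\le C\zeta E(m;\Omega')\le C\zeta L$. Together with \eqref{eq:mass} and \eqref{eq:cap}, this gives
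\[
E(\beta_y\capa_y;\Omega_y)\le CL\big(\sqrt\zeta+\delta^{-1}b^{-1/2}+o(1)\big).
\]
It remains to choose $\zeta$ small, then $b$ large, and then $\ell$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plane}]
For $d=2$, the condition on $\gamma$ in Lemma \ref{le:msa} does not involve $\ell$. Fix such a $\gamma$, take $\theta$ from Lemma \ref{le:main} with $\eta=\eta_0$, and let $A_i$ be the event that $B_{10}(i)$ is not $\theta$-regular. For large $\ell$, Lemmas \ref{le:msa}, \ref{le:reg} and \ref{le:main} give a) and b). For c), note that $Y_x^2\ge\alpha\xi_xG_{xx}$. By \eqref{eq:one}, this has a non-integrable singularity at $\xi_x^*$.
\end{proof}

\subsection*{The stationary limit}

\begin{proof}[Proof of Theorem \ref{th:limit}]
We first show that the errors converge, in any dimension. The use of displacement convexity for such a purpose follows Erbar et al.\ (2021). By Lemma \ref{le:basic}a), the laws of $\xi$ are tight. Let $\nu$ be a subsequential limit, which is stationary. For a cube $B$ of side $L$, let $\nu_B$ be its marginal, $K_B=\{H_B>0\}$ and $P_B=P_0(\cdot\mid K_B)$.

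Pack $\lfloor N/L\rfloor^d$ copies of $B$ into the torus. Require that $\xi/(1-L^{-1/2})\in K_B$ in each copy. Require also that $a\le1-\kappa/2$ outside the copies and within distance $2\sqrt L$ of their boundaries. The first requirement and \eqref{eq:coer} give $H_B\ge cL^{-1/2}$. Take $C/\sqrt L$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ is supported in the copies at distance more than $r$ from their boundaries, and $\chi_2$ vanishes deeper than $\sqrt L$ inside them. By \eqref{eq:gs},
\[
H[f]\ge H[\chi_1f]+H[\chi_2f]-CL^{-1}\|f\|^2\ge(cL^{-1/2}-CL^{-1})\|f\|^2 .
\]
For large $L$, the requirements thus imply $K$. Both are decreasing events, so \eqref{eq:scale} and Harris' inequality yield
\[
\liminf_{N\to\infty}\,(L/N)^d\log P_0(K)\ge\log P_0(K_B)-o(L^d).
\]
The relative entropy $\operatorname{KL}(P\|P_0)$ equals $-\log P_0(K)$. Relative entropy with respect to a product measure is superadditive and lower semicontinuous. Hence, $\operatorname{KL}(\nu_B\|P_0)\le-\log P_0(K_B)+o(L^d)$. As $\nu_B$ is carried by the closure of $K_B$, whose boundary is a null set, this means
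\begin{equation}\label{eq:kl}
\operatorname{KL}(\nu_B\|P_B)=o(L^d).
\end{equation}

The spectral radius of a matrix with log-convex entries is log-convex (Kingman 1961). Thus, $K_B$ is convex in the coordinates $\log\xi_x$, in which $P_0$ has a density proportional to $\prod_x\sqrt{\xi_x}\,e^{-\xi_x/2}$. As in Maurey (1991), the Pr\'ekopa--Leindler inequality gives $\int e^{\phi}dP_B\int e^{\phi'}dP_B\le1$ whenever $\phi(\xi)+\phi'(\xi')\le\frac12\|\sqrt\xi-\sqrt{\xi'}\|^2$. By the entropy inequality and Kantorovich duality, $\nu_B$ and $P_B$ can be coupled so that the mean of $\|\sqrt\xi-\sqrt{\xi'}\|^2$ is at most $2\operatorname{KL}(\nu_B\|P_B)=o(L^d)$.

Consequently, the $\nu$-mean of a bounded, local, Lipschitz function of $\sqrt\xi$ is the limit of the $P_B$-mean of its spatial average. So there is only one stationary law satisfying \eqref{eq:kl}, and the errors converge. If $A$ is an invariant event with $\nu(A)>0$ and $\nu'=\nu(\cdot\mid A)$, then $\nu(A)\operatorname{KL}(\nu'_B\|P_B)\le\operatorname{KL}(\nu_B\|P_B)+\log2$. Hence, $\nu'=\nu$, and $\nu$ is ergodic. The signs of the errors are independent fair signs, independent of $\xi$, so the limiting error field is ergodic too.

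Now fold the torus as in Example \ref{ex:fold}, with $x$ at the centre. Let $G^B$ and $h^B$ be computed from $H_B$ for the cube $B$ of side $L$ around $x$. By the resolvent identity,
\[
0\le\sqrt{a_x}\,(h_x-h_x^B)\le\sum_{z\in B,\,z'\notin B}G_{xz}M_{zz'}\sqrt{a_{z'}}\,h_{z'},
\]
and $0\le\alpha(G_{xx}-G_{xx}^B)\le h_x-h_x^B$. By Theorem \ref{th:plane}a) and b), these differences tend to zero in probability as $N\to\infty$ and then $L\to\infty$. Therefore, $(\varepsilon_x,h_x,G_{xx})_x$ converges jointly. The limits of $h_x$ and $G_{xx}$ are finite and are given by the series $G=\sum_kM^k$ on the lattice. They are translation-equivariant functions of the errors, which proves stationarity, ergodicity and \eqref{eq:model}.

Finally, let $F$ be the $\chi_1^2$ distribution function. Under $P$, the ratio $F(\xi_x)/F(\xi_x^*)$ is uniform and independent of the other errors. By \eqref{eq:one}, this passes to the limit, where $a_x/a_x^*$ is the total $M$-weight of the paths that return to $x$ for the first time. A finite positive solution exists exactly when the series for $h$ converges. Decomposing its paths at their visits to $x$ shows that, with the other errors fixed, this happens exactly for $\xi_x<\xi_x^*$.
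\end{proof}

\subsection*{Higher dimensions}

From now on, constants depend only on $d$ and $\sigma$, and $\kappa$ is small. We write $\Di_U(f)$ for the sum of $(f_x-f_y)^2$ over the nearest-neighbour edges in $U$. We may assume that $N$ is large, since Lemma \ref{le:basic} gives $E\,h_x^s<\infty$ for each fixed $N$.

\begin{proof}[Proof of Theorem \ref{th:space}a)]
Partition the torus into rectangular cells with sides between $s=\lceil\kappa^{-1/8}\rceil$ and $2s$. Then fold it, and take $\ell=\lceil1/\kappa\rceil$. Let $A_i$ be the event that, in some cell contained in $B_{10}(i)$, the mean of $\xi$ exceeds $1+\sigma/4$ or its maximum exceeds $s$. This event is increasing and $P_0(A_i)\le C\ell^de^{-cs}$. By Lemma \ref{le:basic}a), the $A_i$ are $\eta_0$-sparse for small $\kappa$.

Outside $A_i$, let $f$ be supported in $B_9(i)$ and let $\bar f$ be its mean on a cell $Q$. The Poincar\'e inequality gives
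\[
\sum_Q(\xi-1)f^2\le\tfrac\sigma4\|f\|_Q^2+2s\|f\|_Q\|f-\bar f\|_Q\le\tfrac\sigma2\|f\|_Q^2+Cs^4\Di_Q(f).
\]
We have $1/a\ge2-a\ge1+\sigma\kappa-\rho(\xi-1)$, as well as $\rho\le\kappa$ and $\kappa s^4\to0$. Hence, $H[f/\sqrt a]=\langle f,(a^{-1}-W)f\rangle\ge\frac12\sigma\kappa\|f\|^2$, and so $H_{B_9(i)}\ge c\kappa$.

If $H\Psi=0$ on $B_9(i)$, it follows that $\|\chi\Psi\|^2\le C\kappa^{-1}\En_\Psi(\chi)$ for every $\chi$ supported there. Use $4d+1$ nested $C/\ell$-Lipschitz cut-offs. Each gains a factor $C\kappa^{-1}\ell^{-2}\le C\kappa$, so $i$ is $\gamma$-insulating with $e^{\gamma/2}=c\kappa^{-d-1/4}$. For small $\kappa$, Lemma \ref{le:msa} applies. The proof of Theorem \ref{th:limit} used the dimension only through the conclusions of that lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:space}b)]
Put $\psi=ah$ and $g=\sqrt a\,h$. For fixed parameters, \eqref{eq:coer} and Lemma \ref{le:basic} give $\sum_x\psi_x\le\alpha\|G\|\sum_xa_x=O_P(n^2)$. By translation invariance, $h_x\le\psi_x/\lambda=O_P(n)$.

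For the lower bound, we show that a small volatility leaves room to enlarge many errors, which is unlikely. By \eqref{eq:gs},
\begin{equation}\label{eq:form}
H[g\varphi]=\En_g(\varphi)+\alpha\sum_x\psi_x\varphi_x^2 ,
\end{equation}
and the edge $xy$ has the weight $\psi_x\psi_y/(2d)$ in $\En_g$. Let $\En^B$ be the part of $\En_g(\varphi)$ coming from the edges in $B$.

Let the integer $b\ge4$ and the constant $C_3$ be large, and put $\ell=\lceil C_3\kappa^{-1/2}\rceil$. Choose $k$ with $\ell\le N/b^k<b\ell$, and cut each coordinate into $b^k$ intervals whose lengths differ by at most one. The resulting cells are the blocks of level $0$. A block of level $j+1$ is a cube of $b^d$ blocks of level $j$, its children. The only block of level $k$ is the torus $D$. For a cell $Q$, put $q(Q)=\min_Q\psi$.

\emph{Step 1: small errors in every cell.} Since $\psi\ge\lambda W\psi$, we have $\psi\ge c(W^{\ell^2}+W^{\ell^2+1})\psi$. By the local central limit theorem, the mean of $\psi$ on $Q$ is at most $C_4q(Q)$. Next, $H>0$ means $\langle f,(1-\beta-\lambda W)f\rangle>0$ for $f\neq0$. Let $f$ equal one on $Q$ and decrease linearly to zero over a small multiple of $\ell$. For large $C_3$, this gives
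\[
\sum_Q\beta\le\kappa\|f\|^2+\langle f,(I-W)f\rangle\le(1+\sigma/4)\kappa|Q| .
\]
Fix a non-random partition of each cell into classes with between $v=\lceil\kappa^{-1/4}\rceil$ and $2v$ sites. On some class $S_Q$, the mean of $\beta/\kappa+\sigma\psi/(4C_4q(Q))$ is at most $1+\sigma/2$. On this class, $\beta\le Cv\kappa$ and $\psi\le Cvq(Q)$. Now $\xi=\lambda\beta/(\rho(1-\beta))$ and $\rho\ge(1+\sigma)\kappa$. Hence, for small $\kappa$,
\begin{equation}\label{eq:class}
\sum_{S_Q}\xi\le(1-\sigma/8)|S_Q|,\qquad\sum_{S_Q}\beta g^2\le C\kappa v^3q(Q)^2 .
\end{equation}

\emph{Step 2: a hierarchical Poincar\'e inequality.} For a cell, let $Q^\circ=Q$ and let $\varphi_Q$ be the mean of $\varphi$. For a higher block $B$, discard one child with the smallest value of $q$. Let $q(B)$ be the minimum of $q(B')$, let $B^\circ$ be the union of the $B'^\circ$, and let $\varphi_B$ be the mean of the $\varphi_{B'}$, all over the retained children $B'$. Then $\psi\ge q(B)$ on $B^\circ$. We claim that, for blocks of level $j$ sharing a face,
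\begin{equation}\label{eq:poinc}
(\varphi_B-\varphi_{B'})^2\le C\,64^{-j}\,\Di_{B^\circ\cup B'^\circ}(\varphi).
\end{equation}

In dimension $d\ge3$, the effective resistance between any two points of a lattice cube is bounded (Chandra et al.\ 1996). By overlapping cubes, $(\varphi_x-\varphi_y)^2\le C\Di_U(\varphi)$ for $x,y$ in a cell or a union $U$ of two adjacent cells. This is the case $j=0$.

For the induction step, the retained children of $B$ and $B'$ form a $2b\times b^{d-1}$ grid with two holes. A grid of side four stays connected after the removal of two vertices, because $d\ge3$. Filling each hole with the value at a retained neighbour thus increases the sum of squared differences by at most a factor depending on $d$. By the Poincar\'e inequality on the full grid, $(\varphi_B-\varphi_{B'})^2$ is at most $C_db^{2-d}$ times the sum of the squared differences between adjacent retained children. When the induction hypothesis is inserted, each edge is counted at most $2d$ times. So \eqref{eq:poinc} follows if $2dC_db^{2-d}\le1/64$, which fixes $b$.

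Let $B'$ be a child of a block $B$ of level $j$. Chaining \eqref{eq:poinc} through $B'$ and the retained children gives $\min(q(B'),q(B))^2(\varphi_{B'}-\varphi_B)^2\le C64^{-j}\En^B$. For any block $B$, let $B_j\supset B$ be its ancestor of level $j$, including $B$ itself, and put
\[
\underline q(B)=\min_j2^jq(B_j).
\]
Telescoping and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:chain}
\underline q(B)^2(\varphi_B-\varphi_D)^2\le C\sum_j4^{-j}\En^{B_j}.
\end{equation}
For a cell $B$, this also holds with $\varphi_B$ replaced by $\varphi_x$, $x\in B$.

\emph{Step 3: a tree of low cells.} Fix $J\le k$ and a block $B$ of level $J$. Put $q_0=\underline q(B)$, and let $n(B)$ be the number of blocks $B'$ of level $J$ with $\underline q(B')\ge q_0$. Suppose that
\begin{equation}\label{eq:low}
2^Jq_0\le\alpha\,n(B).
\end{equation}
Each such $B'$ has $\psi\ge2^{-J}q_0$ on $B'^\circ$, so $\varphi_{B'}^2\le2^Jq_0^{-1}\sum_{B'}\psi\varphi^2$. Averaging over these blocks and using \eqref{eq:form}, \eqref{eq:chain} and \eqref{eq:low}, we obtain $q_0^2\varphi_D^2\le CH[g\varphi]$.

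Let $j_0\ge J$ attain the minimum in $\underline q(B)$. Descend from $B_{j_0}$, always passing to the two children with the smallest values of $q$. This yields a set $\mathcal T$ of $2^{j_0}$ cells, with at most $2^j$ in any block of level $j$. Since $q$ does not increase along the descent, every $Q\in\mathcal T$ satisfies $\underline q(Q)=q(Q)\le2^{-j_0}q_0$. By \eqref{eq:chain},
\[
\sum_{Q\in\mathcal T}q(Q)^2\max_Q\varphi^2\le C\sum_j2^{-j}\En_g(\varphi)+2q_0^2\varphi_D^2\le CH[g\varphi].
\]
Let $S=\bigcup_{Q\in\mathcal T}S_Q$. As $\kappa v^3\to0$, \eqref{eq:class} shows that for small $\kappa$
\begin{equation}\label{eq:room}
H>\beta1_S\qquad\text{and}\qquad\sum_S\xi\le(1-t)|S|,\quad t=\sigma/8 .
\end{equation}

\emph{Step 4: counting trees.} A similar count of binary trees is used in percolation theory (e.g.\ R\'ath 2015). Let $S$ be non-random. Multiplying $\xi$ by $1+t$ on $S$ maps the event \eqref{eq:room} into $K$, because $a/a'\ge1-\beta1_S$. It multiplies the $P_0$-measure by at least $((1+t)e^{-t(1-t)})^{|S|/2}\ge e^{t^2|S|/4}$. Hence, \eqref{eq:room} has $P$-probability at most $e^{-t^2|S|/4}$.

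Given $B$ and $j_0$, there are at most $b^{2d\,2^{j_0}}$ trees and so at most $(C\ell^d)^{2^{j_0}}$ possible sets $S$. Each has at least $v2^{j_0}$ sites. For $\kappa$ below a bound that depends only on $d$ and $\sigma$, the probability of \eqref{eq:low} is therefore at most
\[
\sum_{j\ge J}\big(C\ell^de^{-cv}\big)^{2^j}\le2^{-J}.
\]

At most a fraction $2^{-J}$ of the blocks of level $J$ have $n(B)\le2^{-J}b^{d(k-J)}$. On any other block where \eqref{eq:low} fails, $q(B)\ge8^{-J}\alpha\,b^{d(k-J)}$. Now $q(B)$ is a value of $\psi$ in $B$, the diameter of $B$ is bounded independently of $N$, and $\psi_x/\lambda\ge h_x\ge\psi_y/(2d)$ for neighbours $x,y$. Thus, $h\ge c_Jn$ throughout such a block, where $c_J>0$ does not depend on $N$. The sizes of the blocks of level $J$ differ by a factor of at most $2^d$. By translation invariance, $P(h_x<c_Jn)\le2^{d+1-J}$ for all large $N$. Since $J$ is arbitrary, $n/h_x$ is bounded in probability.
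\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26.
\item Bauerschmidt, R., Crawford, N. and Helmuth, T. (2024). Percolation transition for random forests in $d\ge3$. \emph{Invent. Math.} 237.
\item Bauerschmidt, R., Crawford, N., Helmuth, T. and Swan, A. (2021). Random spanning forests and hyperbolic symmetry. \emph{Comm. Math. Phys.} 381.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52.
\item Chandra, A., Raghavan, P., Ruzzo, W., Smolensky, R. and Tiwari, P. (1996). The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity} 6.
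\item Crawford, N. (2019). Supersymmetric hyperbolic $\sigma$-models and decay of correlations in two dimensions. arXiv:1912.05817.
\item Ding, J., Huang, F. and Yang, P. (2026). Exponential decay for the two-dimensional Heisenberg model. arXiv:2611.04908.
\item Disertori, M., Spencer, T. and Zirnbauer, M. (2010). Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model. \emph{Comm. Math. Phys.} 300.
\item Doukhan, P. and Truquet, L. (2007). A fixed point approach to model random fields. \emph{ALEA} 3.
\item von Dreifus, H. and Klein, A. (1989). A new proof of localization in the Anderson tight binding model. \emph{Comm. Math. Phys.} 124.
\item Engle, R. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.
\item Erbar, M., Huesmann, M. and Lebl\'e, T. (2021). The one-dimensional log-gas free energy has a unique minimizer. \emph{Comm. Pure Appl. Math.} 74.
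\item Fr\"ohlich, J. and Spencer, T. (1983). Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Comm. Math. Phys.} 88.
\item Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\item Kingman, J. (1961). A convexity property of positive matrices. \emph{Quart. J. Math.} 12.
\item Kozma, G. and Peled, R. (2021). Power-law decay of weights and recurrence of the two-dimensional VRJP. \emph{Electron. J. Probab.} 26.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.
\item Nelson, D. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6.
\item Otto, P., Do\u{g}an, O., Ta\c{s}p{\i}nar, S., Schmid, W. and Bera, A. (2023). Spatial and spatiotemporal volatility models: a review. arXiv:2308.13061.
\item Otto, P. and Schmid, W. (2021). Generalized spatial and spatiotemporal ARCH models. arXiv:2106.10477.
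\item Otto, P., Schmid, W. and Garthoff, R. (2016). Generalized spatial and spatiotemporal autoregressive conditional heteroscedasticity. arXiv:1609.00711.
\item Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.} 79.
\item R\'ath, B. (2015). A short proof of the phase transition for the vacant set of random interlacements. \emph{Electron. Commun. Probab.} 20.
\item Sabot, C. (2021). Polynomial localization of the 2D-vertex reinforced jump process. \emph{Electron. Commun. Probab.} 26.
\item Sabot, C., Tarr\`es, P. and Zeng, X. (2017). The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. \emph{Ann. Probab.} 45.
\item Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. \emph{J. Japan Statist. Soc.} 47.
\item Wegner, F. (1981). Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44.
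\end{list}}

\end{document}
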